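\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\gt}{g_{\mathrm{tar}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Finite-Sample Guarantee\\ for Convex Dataset Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer of post-training data often has to value each dataset from a small preview. \citet{zeng2026} compute such values by kernel mean matching (KMM) of gradients. Their main theorem bounds the error of the scores by $\widetilde O(kN/(\mu\sqrt m))$, for $N$ datasets, budget $k$, preview size $m$ and a Gram matrix with eigenvalues at least $\mu$. The proof perturbs the Gram matrix and invokes the matrix Bernstein inequality. We give a self-contained proof that consists of one identity for least-squares residuals and one counting argument. It uses no matrix norm and quotes no tail bound beyond Markov's inequality. Under the same assumptions, it yields the better rate $\widetilde O((k+\sqrt N)/(\mu\sqrt m))$, with no dependence on the number of model parameters.
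\end{abstract}

\section{Introduction}

Developers of large language models often decide which datasets to license before they can see those datasets in full. \citet{zeng2026} support this decision with a convex program. It finds the signed combination of dataset gradients, within an $\ell_1$ budget, that is closest to the gradient of the target task. The coefficients of this combination are the valuation scores.

The buyer can only estimate the gradients from previews, so the scores are useful only if they are stable under sampling. Theorem~3.1 of \citet{zeng2026} establishes this stability. Its proof, the only earlier one we know, passes through the spectral error of an empirical Gram matrix and rests on a noncommutative concentration inequality. We show that neither is needed.

\paragraph{Contributions.}
(1) We bound the score error by a multiple of the largest error in a \emph{single} dataset gradient, using one identity for the residuals. (2) This leaves only the average of bounded random vectors to control, which the classical moment method does in a few lines. (3) The resulting bound implies the original theorem, replaces its factor $kN$ by $k+\sqrt N$, and removes the dimension from its logarithm.

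\section{Problem Setup}
\label{sec:setup}

Fix a model $\theta_0\in\R^d$, a loss $\ell$, auxiliary distributions $\mathcal P_1,\dots,\mathcal P_N$ and a target distribution $\mathcal P^{\mathrm{tar}}$. Define
\[
g_i=\E_{x\sim\mathcal P_i}\nabla_\theta\ell(x;\theta_0),\qquad
\gt=\E_{x\sim\mathcal P^{\mathrm{tar}}}\nabla_\theta\ell(x;\theta_0),\qquad
\hat g_i=\frac1m\sum_{j=1}^m\nabla_\theta\ell(x_{ij};\theta_0),
\]
where $x_{i1},\dots,x_{im}$ is the preview of dataset $i$. Put $K_{ij}=\langle g_i,g_j\rangle$ and $\beta_i=\langle g_i,\gt\rangle$, and likewise $\hat K_{ij}=\langle \hat g_i,\hat g_j\rangle$ and $\hat\beta_i=\langle \hat g_i,\gt\rangle$. The true and estimated \textbf{valuation scores} are
\begin{equation}
\label{eq:qp}
w^*\in\operatorname*{arg\,min}_{\|w\|_1\le k}\ \tfrac12w^\top Kw-\beta^\top w,
\qquad
\hat w\in\operatorname*{arg\,min}_{\|w\|_1\le k}\ \tfrac12w^\top\hat Kw-\hat\beta^\top w.
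\end{equation}
The matrix $\hat K$ may be singular, and our bounds hold for every minimizer $\hat w$.

\subsection{Modeling Assumptions}

\paragraph{Access through previews.}
As in \citet{zeng2026}, the examples in preview $i$ are i.i.d.\ with law $\mathcal P_i$, and both programs use the exact target gradient. We do not need different previews to be independent.

\paragraph{Acquisition budget.}
The budget $k$ is the number of datasets that the buyer may select, so $k\ge1$. We use this only to compare our bounds with theirs. The explicit bound \eqref{eq:main} below holds for all real $k>0$.

\section{Methodology}

\subsection{Perturbation in Gram Space}

Let $G=[g_1,\dots,g_N]$, $\hat G=[\hat g_1,\dots,\hat g_N]$ and $\Delta=\hat G-G$. \citet{zeng2026} use strong convexity to reduce the score error to the errors in $\hat K$ and $\hat\beta$. They expand
\[
\hat K-K=G^\top\Delta+\Delta^\top G+\Delta^\top\Delta,\qquad \hat\beta-\beta=\Delta^\top\gt,
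\]
and bound the operator norms of $G$ and $\Delta$, the latter by matrix Bernstein \citep{tropp2015}.

\paragraph{Limitations.}
This route requires two matrix variance computations and introduces the dimension $d$. Its bound is also quadratic in $\Delta$, so a further step is needed to discard higher-order terms when $m$ is large enough.

\subsection{Perturbation in Gradient Space}

Adding $\frac12\|\gt\|_2^2$ to both objectives in \eqref{eq:qp} shows that, on the ball $\|w\|_1\le k$,
\begin{equation}
\label{eq:ls}
w^*\text{ minimizes }\|\gt-Gw\|_2^2
\qquad\text{and}\qquad
\hat w\text{ minimizes }\|\gt-\hat Gw\|_2^2 .
\end{equation}
\citet{zeng2026} use this form to derive their method. We keep it for the analysis as well. Since $w=0$ is feasible, the optimal residual $\gt-\hat G\hat w$ has norm at most $\|\gt\|_2$, however noisy $\hat G$ is. Leaving this residual unexpanded keeps the whole estimate linear in $\Delta$.

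\subsection{Statistical Analysis}

\begin{theorem}[Dimension-free error of valuation scores]
\label{thm:main}
Suppose that $\|\nabla_\theta\ell(x;\theta_0)\|_2\le C$ for all $x$ and that $\lambda_{\min}(K)\ge\mu>0$. For every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\|\hat w-w^*\|_2\le\frac{6C^2\,(k+\sqrt N)}{\mu}\sqrt{\frac{\log(eN/\delta)}{m}} .
\end{equation}
In particular, treating $C$ as a constant, $\|\hat w-w^*\|_2=\widetilde O\bigl(kN/(\mu\sqrt m)\bigr)$.
\end{theorem}

\paragraph{Remark.}
The last assertion is Theorem~3.1 of \citet{zeng2026}, under the same hypotheses. Here $\widetilde O$ hides a logarithmic factor in $N$ and $1/\delta$ only. Appendix~\ref{app:proof} contains the whole proof, and Table~\ref{tab:compare} compares it with the original. Appendix~\ref{app:extra}, on which the theorem does not depend, discusses tightness and their variance-dependent bound.

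\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & \citet{zeng2026} & This paper\\
\midrule
Stability & strong convexity lemma, then bounds & one residual identity\\
 & on $\hat K-K$, $\hat\beta-\beta$ and $G$ & \\
Random quantity & operator norm of $\Delta$ & length of each column of $\Delta$\\
Concentration & matrix Bernstein (quoted), & counting and Markov's inequality\\
 & two matrix variances & (proved here)\\
Reading off the rate & seven terms, for $m\gtrsim\log((N+d)/\delta)$ & immediate, for all $m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Guarantees for Mean Matching.}
KMM was introduced to correct covariate shift \citep{gretton2009}. \citet{iyer2014} and \citet{dussap2023} bound the error of class proportions estimated by matching feature means over a simplex. After \citet{zeng2026}, the work of \citeauthor{dussap2023} is the closest to ours. It also views the estimator as a projection and gives dimension-free bounds in terms of the errors of the individual means. Its $m^{-1/2}$ rate assumes that the target is a mixture of the sources, and its bound for a nonzero residual contains a term of order $m^{-1/4}$. Theorem~\ref{thm:main} requires the rate $m^{-1/2}$ with an arbitrary residual.

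\paragraph{Stability of Quadratic Programs and Least Squares.}
Combining the optimality conditions of two nearby programs is a standard device \citep[see][]{daniel1973}. We share it with \citet{zeng2026}, along with the division of the proof into a deterministic and a probabilistic step. The two terms in Lemma~\ref{lem:residual}, one from the solution and one from the residual, follow the pattern of classical least-squares perturbation bounds \citep{wedin1973}; see \citet{lotstedt1983} for problems with inequality constraints. Paying for errors in a design matrix through the $\ell_1$ norm of the coefficients is familiar from \citet{rosenbaum2010}.

\paragraph{Concentration of Vector Averages.}
Lemma~\ref{lem:moment} is not new. Up to constants, it is the Hilbert-space Hoeffding inequality \citep{pinelis1994}. Our proof of it is the textbook moment count for scalar sums \citep[Section~2.1]{tao2012}, applied to inner products. Our contribution is the short reduction of the valuation theorem to this elementary fact.

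\section{Conclusion}

The finite-sample guarantee for convex dataset valuation follows from comparing two residuals and counting the terms of one moment. Working with the gradients instead of their Gram matrix shortens the proof and improves the bound.

\appendix

\section{Proof of the Finite-Sample Bound}
\label{app:proof}

We work under the hypotheses of Theorem~\ref{thm:main}. They give $\|g_i\|_2\le C$ and $\|\gt\|_2\le C$, as well as $\sqrt\mu\,\|u\|_2\le\|Gu\|_2$ for all $u\in\R^N$.

\paragraph{Proof Outline.}
The first lemma reduces the score error to the errors of the individual preview gradients. The second bounds each of these, and a union bound finishes the proof.

\begin{lemma}[Residual Comparison]
\label{lem:residual}
If $\|\hat g_i-g_i\|_2\le\varepsilon$ for all $i$, then
\[
\|\hat w-w^*\|_2\le\Bigl(\frac{k}{\sqrt\mu}+\frac{C\sqrt N}{\mu}\Bigr)\varepsilon\le\frac{C(k+\sqrt N)}{\mu}\,\varepsilon .
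\]
\end{lemma}

\begin{proof}
Let $h=\hat w-w^*$, $r=\gt-Gw^*$ and $\hat r=\gt-\hat G\hat w$. We may assume $h\neq0$. The segment from $w^*$ to $\hat w$ is feasible, so by \eqref{eq:ls} both $\|r-tGh\|_2^2$ and $\|\hat r+t\hat Gh\|_2^2$ are minimized over $t\in[0,1]$ at $t=0$. Their derivatives at $0$ give the two signs marked below. Since $Gh=r-\hat r-\Delta\hat w$ and $G=\hat G-\Delta$,
\[
\|Gh\|_2^2
=\underbrace{\langle r,Gh\rangle}_{\le0}-\underbrace{\langle\hat r,\hat Gh\rangle}_{\ge0}
+\langle\hat r,\Delta h\rangle-\langle\Delta\hat w,Gh\rangle .
\]
We have $\|\hat r\|_2\le\|\gt\|_2\le C$ because $w=0$ is feasible, and $\|\Delta u\|_2\le\varepsilon\|u\|_1$ for all $u$ by the triangle inequality. Hence, by Cauchy--Schwarz,
\[
\|Gh\|_2^2\le C\varepsilon\sqrt N\,\|h\|_2+k\varepsilon\,\|Gh\|_2\le\bigl(C\sqrt{N/\mu}+k\bigr)\,\varepsilon\,\|Gh\|_2 .
\]
Cancel $\|Gh\|_2$ and use $\sqrt\mu\,\|h\|_2\le\|Gh\|_2$ to obtain the first inequality. The second holds because $\mu\le K_{11}\le C^2$.
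\end{proof}

\begin{lemma}[Moment Count]
\label{lem:moment}
Let $Z_1,\dots,Z_m\in\R^d$ be independent mean-zero random vectors with $\|Z_j\|_2\le b$, where $b>0$, and let $S=\sum_jZ_j$. For every integer $p\ge1$,
\[
\Pr\bigl(\|S\|_2>eb\sqrt{mp}\,\bigr)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
Since $\|S\|_2\le bm$, we may assume $p\le m$. Expand
\[
\E\|S\|_2^{2p}=\E\langle S,S\rangle^p=\sum_{(j_1,\dots,j_{2p})\in[m]^{2p}}\E\bigl[\langle Z_{j_1},Z_{j_2}\rangle\cdots\langle Z_{j_{2p-1}},Z_{j_{2p}}\rangle\bigr].
\]
If some index $j$ occurs exactly once in a tuple, the product is linear in $Z_j$, so it has mean zero by independence. Every other tuple has at most $p$ distinct entries, so its entries lie in some $p$-element subset of $[m]$. There are at most $\binom mp p^{2p}\le(em/p)^p\,p^{2p}=(emp)^p$ such tuples, and each contributes at most $b^{2p}$. Thus $\E\|S\|_2^{2p}\le(eb^2mp)^p$, and Markov's inequality at the level $(e^2b^2mp)^p$ gives the claim.
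\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $i$, apply Lemma~\ref{lem:moment} to $Z_j=\nabla_\theta\ell(x_{ij};\theta_0)-g_i$, with $b=2C$ and $p=\lceil\log(N/\delta)\rceil$. Outside an event of probability at most $Ne^{-p}\le\delta$,
\[
\max_i\|\hat g_i-g_i\|_2\le2eC\sqrt{p/m}\le6C\sqrt{\log(eN/\delta)/m}.
\]
Lemma~\ref{lem:residual} now gives \eqref{eq:main}. The last assertion follows from $k+\sqrt N\le2kN$.
\end{proof}

\section{Additional Remarks}
\label{app:extra}

\paragraph{Tightness of the rate.}
Let $u_0,\dots,u_N$ be orthonormal, let $0<\mu\le1$, and let $\gt=u_0$. Give the examples of dataset $i$ the gradients $\sqrt\mu\,u_i\pm u_0$, with all signs independent and uniform. Then we may take $C=\sqrt2$, and $K=\mu I$, $\beta=0$, $w^*=0$. If $\xi_i$ is the average sign in preview $i$, then $\hat K=\mu I+\xi\xi^\top$ and $\hat\beta=\xi$. Hence $\hat w=\xi/(\mu+\|\xi\|_2^2)$ whenever this vector is feasible, which has probability tending to $1$ as $m\to\infty$. By the central limit theorem, $\mu\sqrt m\,\hat w$ converges in law to a standard Gaussian vector in $\R^N$. So the term $\sqrt N/(\mu\sqrt m)$ is unavoidable for this estimator, and \eqref{eq:main} is tight up to constant and logarithmic factors when $k\le\sqrt N$.

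\paragraph{The variance-dependent bound.}
In their Appendix~C, \citet{zeng2026} reach their rate through the following bound, valid with probability at least $1-\delta$:
\begin{equation}
\label{eq:theirs}
\|\hat w-w^*\|_2\le\frac{\varepsilon_\Delta}{\mu}\bigl(2k\sqrt NC+k\varepsilon_\Delta+C\bigr),
\qquad
\varepsilon_\Delta=\sqrt{2vL}+\frac{4CL}{3m}.
\end{equation}
Here $L=\log((N+d)/\delta)$, and $v$ is a matrix variance parameter that by definition is at least $\max_i\E\|\hat g_i-g_i\|_2^2$. Lemma~\ref{lem:residual} also recovers \eqref{eq:theirs} if we replace Lemma~\ref{lem:moment} by the vector Bernstein inequality \citep[Section~3]{pinelis1994}. In the notation of Lemma~\ref{lem:moment}, that inequality states that if $\E\|S\|_2^2\le V$, then
\[
\Pr\bigl(\|S\|_2>\sqrt{2Vs}+\tfrac23bs\bigr)\le2e^{-s}\qquad\text{for all }s>0.
\]
Take $V=m^2v$, $b=2C$ and $s=L$. Since $K$ is nonsingular, $d\ge N$, and so $2Ne^{-L}\le\delta$. With probability at least $1-\delta$ we may therefore take $\varepsilon=\varepsilon_\Delta$ in Lemma~\ref{lem:residual}. This gives $\|\hat w-w^*\|_2\le C(k+\sqrt N)\varepsilon_\Delta/\mu$, which implies \eqref{eq:theirs} because $k+\sqrt N\le2k\sqrt N$.

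\end{document}
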